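# Monotone singular value shrinkage characterizes Gaussian noise: order reversal in the extensive spike model

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular vectors of noisy data are routinely ranked by their singular values. At finite rank, optimal estimation respects this ranking: above the noise bulk, the optimal shrinkage function is increasing for every rotationally invariant noise. We ask whether this remains true for the extensive-rank estimators of Landau, Mel and Ganguli. We work in the large-size limit, with additive rotationally invariant noise and with signal and noise of bounded norm. We prove four results. (1) The optimal denoiser is nondecreasing for every signal *if and only if* the noise has the Marchenko–Pastur spectrum of a Gaussian matrix. (2) For any other noise, and any fixed rank ratio below full rank, both the denoiser and the covariance estimator are non-monotone in the extensive spike model once the spike is strong enough. We compute their limiting profile. (3) For strong spikes of bounded total power, we find a sharp phase diagram governed by the kurtosis of the noise spectrum. It contains a phase in which the order of the signal singular vectors is *completely reversed*. (4) The denoiser is nonnegative for every signal exactly when the $D$-transform of the noise maps the upper half-plane into the lower one.

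## I. Introduction

Most uses of the singular value decomposition assume that a larger singular value marks a more reliable direction. This assumption decides which components are kept, and it is built into any denoiser that applies an increasing function to the singular values.

For a scalar signal in additive noise, the corresponding statement is classical. The posterior mean increases with the observation, for every prior, whenever the noise density is log-concave [1]. For finite-rank matrix signals, Nadakuditi [2] found that the principal components are the most informative ones when the noise spectrum fills a single interval.

Landau, Mel and Ganguli [3] considered signals whose rank is proportional to the matrix size. For general rotationally invariant noise they derived the optimal shrinkage functions $\phi^*$, for denoising, and $\psi^*$, for estimating the signal covariance (see also [4–6]). In their extensive spike model with Gaussian noise, the overlap with the signal peaks at the upper edge of the spectrum. They also point to a non-monotone shrinkage function as a symptom of using the wrong model. This raises a question: *for which noise does the correct model preserve the order of the singular values?*

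One might expect a large class, analogous to the log-concave densities. We show that the class contains only the Gaussian spectrum, and we describe how order fails for the others.

The paper is organized as follows. Section II contrasts the finite-rank theory with a solvable example. Section III reduces the subordination relation to scalar equations. Section IV gives the strong-spike profile, the characterization of Gaussian noise, and the phase diagram. Section V treats the sign of the denoiser, and Section VI discusses related work. The longer proofs are in the appendices.

## II. A Motivation: Order at Finite and at Extensive Rank

At finite rank, the optimal denoiser maps an outlier $\hat s$ above the noise bulk to [7,8]

$$
-\frac{2}{\big(\log g_1^Xg_2^X\big)'(\hat s)},
$$

where $g_1^X,g_2^X$ are the Stieltjes transforms of the symmetrized left and right singular value distributions of the noise. Above the bulk, each is a mixture of the decreasing log-convex functions $1/(\hat s\mp t)$, and so is decreasing and log-convex. The finite-rank shrinkage function is therefore increasing, whatever the noise.

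Now let $X$ be a Haar orthogonal matrix, let $Y$ be $s$ times an orthogonal matrix, and put $R=Y+X$. If $R\hat u_2=\hat s\hat u_1$, then

$$
1=\|X\hat u_2\|^2=\hat s^2-2\hat s\,\hat u_1^TY\hat u_2+s^2 .
$$

The optimal coefficient $\hat u_1^TY\hat u_2$ is thus, at every size,

$$
\phi^*(\hat s)=\frac{\hat s^2+s^2-1}{2\hat s},\qquad |s-1|\le \hat s\le s+1 .
$$

For $s>1$ this function first falls and then rises, and it equals $s$ at both ends of the spectrum. For $s<1$ it is negative near the lower edge. We will see that the first failure occurs for every non-Gaussian spectrum, while the second occurs only for some.

## III. Mathematical Preliminaries

### A. Model and shrinkage functions

Let $R=Y+X$ be $N_1\times N_2$, with $N_1/N_2\to c\in(0,\infty)$. For a matrix $A$ of this shape, $\rho^A$ denotes the limiting distribution of the square roots of the $N_1$ eigenvalues of $AA^T$. We write $\rho=\rho^R$.

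The signal $Y$ is deterministic, has bounded norm, and has a limit $\rho^Y$. The noise is $X=O_1\Sigma O_2^T$, where $O_1,O_2$ are independent Haar orthogonal matrices and $\Sigma$ is deterministic with $\|\Sigma\|\le L$. It has a limit $\rho^X\neq\delta_0$, which we scale so that $\int t^2d\rho^X=1$. Random $\Sigma$, as for i.i.d. Gaussian noise, is covered by conditioning. We call the noise *Marchenko–Pastur* if $\rho^X$ is the limit for i.i.d. $\mathcal N(0,1/N_2)$ entries.

Let $\hat s_j,\hat u_{1j},\hat u_{2j}$ be the singular values and vectors of $R$, and put

$$
\phi_j=\hat u_{1j}^TY\hat u_{2j},\qquad \psi_j=\hat u_{1j}^TYY^T\hat u_{1j}.
$$

The optimal shrinkage functions of [3] are the bounded functions defined $\rho$-almost everywhere by the limits in probability

$$
\frac1{N_1}\sum_j f(\hat s_j)\phi_j\to\int f\phi^*d\rho,\qquad
\frac1{N_1}\sum_j f(\hat s_j)\psi_j\to\int f\psi^*d\rho. \tag{1}
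$$

Here $f$ is continuous, with $f(0)=0$ in the first limit. Using $h$ in place of $\phi^*$ increases the squared error per row by $\int(h-\phi^*)^2d\rho$, and likewise for $\psi^*$. Statements about monotonicity and sign refer to $\hat s>0$ and hold up to $\rho$-null sets.

The *extensive spike model* is $Y=sU_1U_2^T$, where the $U_a$ have $K$ orthonormal columns and $K/N_1\to b$, with $0<b<\min(1,1/c)$. In this model $\psi^*/s^2$ is the overlap of a left singular vector with the signal subspace. For $s>2L$, Weyl's inequality shows that $\rho$ has mass $b$ in $[s-L,s+L]$ and the rest in $[0,L]$. We call the first part the *signal bulk*.

### B. Subordination in scalar form

Define

$$
T(x)=(1+x)(1+cx),\qquad M_A(\lambda)=\int\frac{t^2\,d\rho^A(t)}{\lambda-t^2},\qquad D_A(\lambda)=\frac{T(M_A(\lambda))}{\lambda}.
$$

Let $\mathbf A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and $\mathbf G^A(z_1,z_2)=(\mathrm{diag}(z_1I,z_2I)-\mathbf A)^{-1}$. The limiting normalized traces $g_a^A$ of the two diagonal blocks of $\mathbf G^A$ satisfy

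$$
z_1g_1^A=1+M_A(z_1z_2),\qquad z_2g_2^A=1+cM_A(z_1z_2). \tag{2}
$$

In particular $g_1^Ag_2^A=D_A(z_1z_2)$, which is the $D$-transform of [7].

We use two standard facts.

* The matrices $\mathbf X$ and $\mathbf Y$ are asymptotically free with amalgamation over the algebra generated by the two block projections [9]. The orthogonal and unitary groups give the same limit [10]. This gives the limits (1).
* For such a free pair there are analytic maps $\zeta,\zeta':\mathbb C^+\to(\mathbb C^+)^2$ with
$$
g_a:=g_a^R(z,z)=g_a^Y(\zeta)=g_a^X(\zeta'),\qquad \zeta_a+\zeta_a'=z+1/g_a .
$$
The conditional expectation of $\mathbf G^R(z,z)$ onto the algebra generated by $\mathbf Y$ and the projections is $\mathbf G^Y(\zeta)$ [11,12].

The second fact is the rigorous form of the subordination relation in [3].

Put $\lambda=z^2$, $w=\zeta_1\zeta_2$ and $w'=\zeta_1'\zeta_2'$. Write $M=M_R(\lambda)$, $D=D_R(\lambda)$ and $m=M_Y(w)$. Then (2) gives

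$$
M=m+M_X(w'),\qquad D=\frac{T(M)}{\lambda}=\frac{T(m)}{w}=D_X(w'). \tag{3}
$$

Taking the first block trace of $\mathbf Y\mathbf G^R$ and of $\mathbf Y^2\mathbf G^R$ gives

$$
\int\frac{t\,\phi^*(t)}{\lambda-t^2}\,d\rho=m,\qquad
\Psi:=\int\frac{\psi^*(t)}{\lambda-t^2}\,d\rho=\frac{\zeta_2m}{z}=\frac{m(1+cm)}{1+cM}. \tag{4}
$$

The rectangular $R$-transform $C$ of the noise [9] is defined by $M_X=C\circ D_X$ near infinity. It is analytic on a disc $|D|<r_0$, it determines $\rho^X$, and

$$
C(D)=D+\kappa D^2+\cdots,\qquad \kappa=\int t^4d\rho^X-(1+c).
$$

We call $\kappa$ the *kurtosis*. The noise is Marchenko–Pastur exactly when $C(D)=D$. With $\tilde C=C(D)/D$, equations (2) and (3) give, for large $|z|$,

$$
M=m+D\tilde C,\qquad \zeta_1=z-g_2\tilde C,\qquad \zeta_2=z-cg_1\tilde C. \tag{5}
$$

Finally, in the extensive spike model,

$$
m=\frac{bs^2}{w-s^2},\qquad g_1=\frac{b\zeta_2}{w-s^2}+\frac{1-b}{\zeta_1}. \tag{6}
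$$

## IV. The Order of Singular Vectors under Invariant Noise

### A. The profile of a strong spike

Let $\mu_s$ be the probability distribution of $x=\hat s-s$ over the signal bulk. It is supported in $[-L,L]$.

**Theorem 1.** *In the extensive spike model, fix $b$ and let $s\to\infty$. Then $\mu_s$ converges weakly to the symmetric law $\mu$ with free $R$-transform*

$$
\mathcal R_\mu(y)=\frac{2}{by}\,C\!\left(\frac{cb^2y^2}{4}\right). \tag{7}
$$

*Let $g_\mu$ be the Stieltjes transform of $\mu$, and define the symmetric positive measure $\ell$ by*

$$
x-\frac1{g_\mu(x)}=\int\frac{d\ell(y)}{x-y}.
$$

*Then, weakly,*

$$
s\big(s-\phi^*(s+x)\big)\,d\mu_s\to\frac{2+2/c-3b}{2b}\,d\ell,\qquad
\big(s^2-\psi^*(s+x)\big)\,d\mu_s\to\frac{2(1-b)}{b}\,d\ell. \tag{8}
$$

The proof, in Appendix A, integrates (4) around the signal bulk. Where $g_\mu$ has continuous nonreal boundary values, $d\ell/d\mu=|g_\mu(x+i0)|^{-2}$.

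The limiting profile is *even*, so it can be monotone only if it is constant. This is what forces the noise to be Gaussian.

### B. A characterization of Gaussian noise

**Theorem 2.** *For noise as in Section III A, the following are equivalent.*

1. *The noise is Marchenko–Pastur.*
2. *For every signal, $\phi^*$ is nondecreasing.*
3. *In the extensive spike model, for some $b$ and some sequence $s\to\infty$, $\phi^*$ is nondecreasing on the signal bulk.*

*If the noise is not Marchenko–Pastur, then for every $b$ there are $\delta,s_0>0$ such that, for all $s\ge s_0$ and every monotone function $h$,*

$$
\|h-\phi^*(s+\cdot)\|_{L^2(\mu_s)}\ge \frac\delta s,\qquad \|h-\psi^*(s+\cdot)\|_{L^2(\mu_s)}\ge\delta. \tag{9}
$$

*Proof.* That 1 implies 2 follows from a familiar convexity argument, given in Appendix B. Clearly 2 implies 3. It remains to prove (9), which shows that 3 implies 1.

Write $\ell(f)=\int f\,d\ell$, and similarly for $\mu$. Suppose that $\ell=\ell(1)\mu$. Then

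$$
\mathcal R_\mu(g_\mu)=x-1/g_\mu=\ell(1)g_\mu,
$$

so $C$ is linear by (7), and the noise is Marchenko–Pastur.

For any other noise, $\ell-\ell(1)\mu$ is therefore a nonzero symmetric signed measure on $[-L,L]$. Hence there is an even polynomial $P$ with

$$
\gamma:=\ell(P)-\ell(1)\mu(P)>0 .
$$

Choose $A$ so large that $f=P+Ax$ is increasing on $[-L,L]$, and put $f_s=f-\mu_s(f)$. The odd term $Ax$ integrates to zero against $\ell$ and $\mu$. So (8) gives

$$
s\int f_s\,\phi^*(s+x)\,d\mu_s\to-\frac{2+2/c-3b}{2b}\,\gamma<0 .
$$

On the other hand, Chebyshev's association inequality gives $\int f_sh\,d\mu_s\ge0$ for every nondecreasing $h\in L^2(\mu_s)$. Since $f_s$ is uniformly bounded, the Cauchy–Schwarz inequality yields the first bound in (9) for such $h$. For nonincreasing $h$, use $f=P-Ax$. The proof for $\psi^*$ is the same. ∎

No assumption on the shape of the noise density is involved. Neither a connected spectrum nor a log-concave matrix density prevents the failure.

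### C. Phase diagram at small rank ratio

We next locate the onset of the failure in the $(s,b)$ plane, in the regime where the signal power $\beta=bs^2$ is bounded. The limit $N_1\to\infty$ is always taken first. Define

$$
\kappa_\phi=\frac{c(1+c)}{1+4c+c^2},\qquad \kappa_\psi=\frac{c}{2+c}.
$$

**Theorem 3.** *Fix the noise and $B>0$. In the extensive spike model, for all sufficiently large $s$ and all $0<b\le B/s^2$, the signal bulk is a single interval with endpoints*

$$
\hat s_\pm^2=s^2+1+c\pm\sqrt{8c\beta}+O(s^{-2}).
$$

*The functions $\phi^*$ and $\psi^*$ are analytic on this interval. If $\xi\in[-1,1]$ is the increasing affine coordinate across it, then*

$$
\frac{d\phi^*}{d\hat s}=\frac{1+c}{2s^2}\left[1-\frac{\kappa}{\kappa_\phi}-\kappa\sqrt{\frac{8\beta}{c}}\;\xi+O(s^{-2})\right], \tag{10}
$$

$$
\frac{d\psi^*}{d\hat s}=\frac{c}{s}\left[1-\frac{\kappa}{\kappa_\psi}-\kappa\sqrt{\frac{8\beta}{c}}\;\xi+O(s^{-2})\right]. \tag{11}
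$$

*The errors are uniform in $b$ and $\xi$.*

The proof is in Appendix C. It treats the subordination equation as a perturbation of the Joukowski map. The first-order variations of $\phi^*$ and $\psi^*$ cancel, and the slopes appear at second order.

To read off the phases, let $\kappa_*$ stand for $\kappa_\phi$ or $\kappa_\psi$. For $\kappa\ne0$, put

$$
\beta_*=\frac c8\left(\frac1\kappa-\frac1{\kappa_*}\right)^2,
$$

and put $\beta_*=\infty$ for $\kappa=0$. At fixed $\beta$ and large $s$, the corresponding shrinkage function behaves as follows on the signal bulk.

| Signal power | Kurtosis | Behavior |
|---|---|---|
| $\beta<\beta_*$ | $\kappa<\kappa_*$ | strictly increasing |
| $\beta<\beta_*$ | $\kappa>\kappa_*$ | strictly decreasing |
| $\beta>\beta_*$ | $\kappa>0$ | largest in the interior |
| $\beta>\beta_*$ | $\kappa<0$ | smallest in the interior |

The second row is a complete reversal of order. For $\kappa>\kappa_*$ it occurs at every sufficiently large fixed $s$, for *arbitrarily small* $b>0$.

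As an example, let $X$ be the product of two independent square Gaussian matrices. Its spectrum is a single interval and $\int t^4d\rho^X=3$. Thus $\kappa=1$, $\kappa_\phi=\kappa_\psi=1/3$ and $\beta_*=1/2$. For a strong spike with fixed power $bs^2<1/2$, the vectors at the top of the signal bulk have the *lowest* overlap with the signal in that bulk. A denoiser allowed to keep only some of these vectors should keep the bottom ones.

## V. The Sign of the Optimal Denoiser

The Hermitianization has eigenvalues $\pm\hat s$. The weakest form of order preservation asks only that each such pair keep its order, which means $\phi^*\ge0$. This property holds for more than one noise spectrum, and it has an exact criterion.

**Theorem 4.** *For noise as in Section III A, $\phi^*\ge0$ for every signal if and only if*

$$
\operatorname{Im}D_X(\lambda)<0\quad\text{for all }\lambda\in\mathbb C^+. \tag{12}
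$$

*If (12) fails, then in the extensive spike model, for every $b$ and all sufficiently small $s$, $\phi^*$ is negative on a set of positive $\rho$-measure.*

*Proof.* By (4) and Stieltjes inversion, $\phi^*\ge0$ if and only if $\operatorname{Im}m\le0$ on $\mathbb C^+$.

Assume (12) and let $\lambda\in\mathbb C^+$. Each of $w,w'$ is a product of two points of $\mathbb C^+$, so it lies outside $[0,\infty)$. Suppose that $w$ is real. Then $m=M_Y(w)$ is real, and so is $D_X(w')=T(m)/w$. By (12) and reflection, $w'$ is real. Hence $M=m+M_X(w')$ is real. This is impossible, because $\rho\ne\delta_0$ implies $\operatorname{Im}M<0$.

So $w(\lambda)$ omits the real axis. Since $w\sim\lambda$ at infinity, $w$ maps $\mathbb C^+$ into itself. Therefore $\operatorname{Im}M_Y(w)\le0$, as required.

Conversely, if (12) fails, the open mapping theorem gives $\lambda\in\mathbb C^+$ with $\operatorname{Im}D_X(\lambda)>0$. Let $s\to0$ in the extensive spike model. Then $m\to0$ by (4), and $D\to D_X(\lambda)$. Equations (3) and (6) give

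$$
\frac{m}{bs^2}=\frac1{T(m)/D-s^2}\to D_X(\lambda).
$$

Hence $\operatorname{Im}m>0$ for all small $s$. ∎

For Haar orthogonal noise, $D_X=\lambda/(\lambda-1)^2$ violates (12), in agreement with Section II. For the product of two square Gaussian matrices, $\lambda M_X=(1+M_X)^3$, so $D_X=M_X/(1+M_X)$ satisfies (12). That noise preserves signs for every signal, although it can reverse the order of the whole signal bulk.

## VI. Discussion

The formulas for $\phi^*$ and $\psi^*$ are those of [3], with the denoiser also derived in [4] and, for Gaussian noise, in [5]. The symmetric theory goes back to [6]. Our results concern the shape of these functions. They show that monotonicity of the denoiser is a valid check on a model, for all signals, only when the noise is Marchenko–Pastur. For any other noise, forcing monotonicity has the strictly positive cost given by (9).

The closest earlier work on ordering is [2]. At finite rank, the failures found there come from gaps in the noise spectrum. The mechanism here needs no gap and acts inside the signal bulk, which the finite-rank limit collapses to a point. Ranks that grow at mesoscopic scales are treated in [13]. An exact finite-size ordering for a Gaussian model with an isotropic signal subspace appears in [14].

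Several ingredients are standard. The measure $\ell$ is obtained from $\mu$ by removing the first level of its continued fraction, and it is well known that only the semicircle law is reproduced by this operation. Scalar subordination for the rectangular convolution, as in (3), was studied in [15]. The convexity argument of Appendix B follows the theory of unitarily invariant convex functions [16]. Theorem 2 is in the spirit of regression characterizations in free probability [17], but it assumes only monotonicity, with no prescribed form for the regression.

Three limitations should be noted. First, for $\psi^*$ we prove failure of monotonicity for all other noise, but we prove monotonicity for Marchenko–Pastur noise only in the regime of Theorem 3. Second, the variations in Theorems 1 and 3 are small compared with the size of the spike, although the example of Section II shows that they can be large at moderate signal strength. Third, a noise with $\kappa=0$ that is not Marchenko–Pastur preserves order on the signal bulk for strong spikes of bounded power, but not for strong spikes at fixed $b$. We have not located the crossover in that case.

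## Appendix A: Proof of Theorem 1

Choose $R_0>L$ with $(R_0-L)^{-2}<r_0$. For $s>2R_0$ the set

$$
\mathcal U=\{z:\ |z|>R_0,\ |z\pm s|>R_0\}
$$

is connected. Each $g_a$ is the Stieltjes transform of a probability measure supported within distance $L$ of $\{0,\pm s\}$. So $|D|=|g_1g_2|<r_0$ on $\mathcal U$. Equation (5) therefore continues $\zeta_1,\zeta_2$ to $\mathcal U$, and (4)–(6) hold there.

**The limiting law.** Put $z=s+x$, with $x$ on a fixed circle $|x|=R_1>R_0$. Take a sequence $s\to\infty$ along which $\mu_s$ has a weak limit $\mu$. Uniformly on the circle,

$$
g_1\to\frac b2g_\mu,\qquad g_2=cg_1+\frac{1-c}{z}\to\frac{cb}2g_\mu,\qquad D\to\frac{cb^2}{4}g_\mu^2 .
$$

By (2) and (5),

$$
\frac ms\to\frac b2g_\mu,\qquad z-\zeta_a\to r(x):=\frac{2}{bg_\mu}\,C\!\left(\frac{cb^2g_\mu^2}{4}\right)\quad(a=1,2).
$$

Thus $(w-s^2)/s\to2(x-r)$. The identity $m(w-s^2)=bs^2$ becomes

$$
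g_\mu(x)\,\big(x-r(x)\big)=1.
$$

This is (7). It determines $\mu$, so the whole family $\mu_s$ converges. Since $\mathcal R_\mu$ is odd, $\mu$ is symmetric. By the Nevanlinna representation, $r=x-1/g_\mu$ is the Stieltjes transform of a symmetric positive measure $\ell$ on $[-L,L]$. Hence, for every polynomial $f$,

$$
\frac1{2\pi i}\oint f\,r\,dx=\ell(f).
$$

**The covariance estimator.** By (4) and (6),

$$
\int\frac{z\,(1-\psi^*(t)/s^2)}{z^2-t^2}\,d\rho(t)=g_1-\frac{\zeta_2m}{s^2}=\frac{1-b}{\zeta_1}.
$$

Multiply by $s^2f(x)/(2\pi i)$ and integrate over the circle. For large $s$ it encloses only the signal bulk, and $z/(z^2-t^2)$ has residue $1/2$ at $z=t$. The function $1/z$ is analytic inside, and $s^2(1/\zeta_1-1/z)\to r$. Therefore

$$
\frac b2\int f(x)\big(s^2-\psi^*(s+x)\big)\,d\mu_s\to(1-b)\,\ell(f).
$$

**The denoiser.** In the same way,

$$
\frac b2\int f(x)\big(s-\phi^*(s+x)\big)\,d\mu_s=\frac1{2\pi i}\oint f\,(sg_1-m)\,dx .
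$$

By (5), $\zeta_2-\zeta_1=(1-c)\tilde C/z$. Also $\zeta_2^2-s^2=w-s^2+\zeta_2(\zeta_2-\zeta_1)$. Substituting these into (6) gives

$$
sg_1-m=\frac{(1-b)s}{\zeta_1}+\frac{bs}{\zeta_2+s}+\frac{\zeta_2}{\zeta_2+s}\,\frac{(1-c)\tilde C}{z}\,\frac ms .
$$

Subtract $(1-b)s/z+bs/(z+s)$, which is analytic inside the circle, and multiply by $s$. Since $\tilde Cm/s\to r/c$, the result converges uniformly to

$$
\left(1-b+\frac b4+\frac{1-c}{2c}\right)r=\frac{2+2/c-3b}{4}\,r .
$$

This proves (8) against polynomials. The measures on the left of (8) are positive, because $\phi_j\le s$ and $\psi_j\le s^2$, and they are supported in $[-L,L]$. Weak convergence follows. ∎

## Appendix B: Monotonicity for Marchenko–Pastur Noise

By (4), $\phi^*$ depends only on $\rho^Y$, $\rho^X$ and $c$. We may therefore take $X$ to have i.i.d. Gaussian entries. We may also rotate $Y$ by independent Haar matrices, which does not change the law of the pairs $(\hat s_j,\phi_j)$. The posterior mean is then

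$$
\bar Y(R)=\mathbb E[Y\mid R]=\frac1{N_2}\nabla_R\log\mathbb E_Y\,e^{N_2\operatorname{Tr}Y^TR}.
$$

It is the gradient of a convex function, and it is equivariant under rotations.

Put $\bar\phi_j=\mathbb E[\phi_j\mid R]$, and let $R'$ be $R$ with $\hat s_j$ and $\hat s_l$ exchanged. Since $R'$ is a rotation of $R$, monotonicity of the gradient gives

$$
0\le\operatorname{Tr}\big[(\bar Y(R)-\bar Y(R'))^T(R-R')\big]=2(\bar\phi_j-\bar\phi_l)(\hat s_j-\hat s_l).
$$

Let $f_1,f_2\ge0$ be continuous with compact supports in $(0,\infty)$, the first support to the left of the second. Then

$$
\mathbb E\sum_{j,l}f_1(\hat s_j)f_2(\hat s_l)(\phi_l-\phi_j)\ge0 .
$$

Divide by $N_1^2$ and use (1) with bounded convergence:

$$
\int f_1\,d\rho\int f_2\,\phi^*d\rho\ \ge\ \int f_1\,\phi^*d\rho\int f_2\,d\rho .
$$

By Lebesgue differentiation with respect to $\rho$, the function $\phi^*$ has a nondecreasing version. ∎

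## Appendix C: Proof of Theorem 3

Put $\epsilon=s^{-2}$ and $\alpha=\sqrt{\beta/2c}$. All error terms are uniform over $0\le\alpha\le\sqrt{B/2c}$.

### 1. Parametrization

Write $m=\alpha u$. Then (6) and (3) give $w=s^2+2c\alpha/u$ and $D=T(m)/w$. By (3)–(5), near $\lambda=\infty$,

$$
\lambda=\Lambda(u):=w+T'(m)\tilde C+cD\tilde C^2,\qquad M=m+D\tilde C,\qquad \Psi=\frac{m}{1+c\tilde C(1+m)/w}. \tag{C1}
$$

For bounded $m$ and large $|w|$, the functions $\Lambda-w$, $M$ and $\Psi$ are analytic in $(m,1/w)$, with real coefficients. At $1/w=0$ they equal $1+c+2cm$, $m$ and $m$. Consequently:

* For $0<|u|<4$ with $|w|\ge s^2/4$,
$$
\Lambda'(u)=-2c\alpha u^{-2}\big(1-u^2+O(\epsilon)\big). \tag{C2}
$$
* On the annulus $1/4<|u|<4$, the functions $\Lambda-s^2$, $M$ and $\Psi$ are analytic in $\epsilon$, $\alpha u$ and $\alpha/u$. In particular, $\Lambda=\Lambda|_{\alpha=0}+2c\alpha F(u)$, where $F(u)=u+1/u+O(\epsilon)$.

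For a function $f$ of $u$ with real coefficients, write $[f]=\operatorname{Im}f/\operatorname{Im}m$. This divided difference is symmetric and analytic in $(u,\bar u)$, and so is $\operatorname{Re}f$. Both are therefore analytic functions of $\eta=\operatorname{Re}u$ and $|u|^2$, including where $u$ is real.

We have $[\Lambda]=2c(1-|u|^{-2})+O(\epsilon)$. By the implicit function theorem, its zero set in $1/2\le|u|\le2$ is a closed curve $\Gamma$. On this curve $|u|^2=1+O(\epsilon)$ is an analytic function of $(\epsilon,\alpha,\eta)$. Along $\Gamma$, the function $F$ is real and equals $2\eta+O(\epsilon)$, with an error that may be differentiated in $\eta$.

### 2. Identification of the signal bulk

Let $\Omega$ be the region of the lower half-plane between the circle $|u|=1/2$ and $\Gamma$. The map $F$ is injective on $\partial\Omega$, for the following reasons.

* It is real and strictly monotone along the path formed by the two real segments and the lower half of $\Gamma$. On the segments this holds because $\Lambda'=\alpha[\Lambda]<0$ inside $\Gamma$.
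* It maps the half-circle into $\mathbb C^+$, as a small $C^1$ perturbation of a half-ellipse.

By the argument principle, $\Lambda$ maps $\Omega$ conformally onto a Jordan domain in $\mathbb C^+$ with a real base. The map is a homeomorphism of the closures.

By (C2), $\Lambda$ is also strictly monotone on each of the two real intervals where $0<|u|\le2/3$ and $w\ge s^2/4$. Their images overlap that base, and together with it they cover $[s^2/2,\infty)$.

It follows that the inverse branch of $\Lambda$ at infinity continues along the upper side of $[s^2/2,\infty)$. It is continuous up to the axis and is real there except on the interval $\Lambda(\Gamma)$. By the identity theorem, (C1) gives the true transforms $m$, $M$ and $\Psi$ along this branch.

For large $s$, the signal bulk lies in $\hat s^2>s^2/2$. Stieltjes inversion now shows that it is exactly the interval $\hat s^2\in\Lambda(\Gamma)$, which has the stated endpoints. On this interval,

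$$
\phi^*=\frac{\sqrt\lambda}{[M]},\qquad \psi^*=\frac{\lambda\,[\Psi]}{[M]}. \tag{C3}
$$

The affine coordinate satisfies $\xi=\eta+O(\epsilon)$.

### 3. Expansion of the slopes

On $\Gamma$, the quantities $\epsilon\lambda$, $[M]$ and $[\Psi]$ are analytic in $(\epsilon,\alpha,\eta)$. At $\alpha=0$, the functions $F$, $\partial_\alpha M$ and $\partial_\alpha\Psi$ are linear combinations of $u$ and $1/u$. Thus $\Gamma$ is then a circle, and the three quantities do not depend on $\eta$. Their derivatives with respect to

$$
p=\operatorname{Re}m=\alpha\eta
$$

are therefore analytic as well. So the Taylor remainders in $\epsilon$ may be differentiated in $p$, uniformly down to $\alpha=0$.

With $T=T(m)$ and $1/w=\epsilon-\epsilon^2\beta/m+O(\epsilon^3)$, equation (C1) gives

$$
\begin{aligned}
\Lambda&=s^2+\beta/m+T'+\epsilon\,(\kappa TT'+cT)+O(\epsilon^2),\\
M&=m+\epsilon T+\epsilon^2(\kappa T^2-\beta T/m)+O(\epsilon^3),\\
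\Psi&=m-\epsilon\,cm(1+m)+\epsilon^2c(1+m)\{cm(1+m)-\kappa mT+\beta\}+O(\epsilon^3).
\end{aligned}
$$

Put $n=|m|^2$, $\bar c=1+c$, $J=\bar c+2cp$ and $Q=\operatorname{Re}T=1-cn+pJ$. We use

$$
[1/m]=-1/n,\qquad [m^2]=2p,\qquad [m^3]=4p^2-n,\qquad [m^4]=8p^3-4pn,
$$

$$
[T]=J,\qquad [T^2]=2JQ,\qquad [TT']=J^2+2cQ,\qquad \operatorname{Re}(TT')=JQ-2cJ(n-p^2).
$$

The equation $[\Lambda]=0$ reads

$$
\beta/n=2c+\epsilon\{\kappa(J^2+2cQ)+cJ\}+O(\epsilon^2).
$$

Substituting this into $\lambda=\operatorname{Re}\Lambda$ gives

$$
\epsilon\lambda=1+\epsilon(\bar c+4cp)+\epsilon^2\Big\{c(pJ+Q)+\kappa\big(pJ^2+2cpQ+JQ-2cJ(n-p^2)\big)\Big\}+O(\epsilon^3).
$$

In terms of order $\epsilon^2$ we may set $cn=\beta/2$. Let $\equiv$ denote equality up to terms independent of $p$ and terms of order $\epsilon^3$. Then

$$
\begin{aligned}
\log\lambda&\equiv4cp\,\epsilon+\epsilon^2\Big\{-2c\bar cp-4c^2p^2+\kappa\big((2\bar c^2+4c-4c\beta)p+12c\bar cp^2+16c^2p^3\big)\Big\},\\
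\log[M]&\equiv2cp\,\epsilon+\epsilon^2\Big\{-2c\bar cp-2c^2p^2+\kappa\big((2\bar c^2+4c-2c\beta)p+8c\bar cp^2+8c^2p^3\big)\Big\},\\
\log[\Psi]&\equiv-2cp\,\epsilon+\epsilon^2\Big\{2c^2p+2c^2p^2-\kappa\big((2c^2+4c-2c\beta)p+4c(1+2c)p^2+8c^2p^3\big)\Big\}.
\end{aligned}
$$

In (C3) the first-order terms and the cubic terms cancel, leaving

$$
\begin{aligned}
\log\phi^*&\equiv\epsilon^2\big\{\big(c\bar c-\kappa(\bar c^2+2c)\big)p-2c\bar c\,\kappa\,p^2\big\},\\
\log\psi^*&\equiv\epsilon^2\big\{2c\big(c-\kappa(2+c)\big)p-4c^2\kappa\,p^2\big\}.
\end{aligned}
$$

Finally, up to factors $1+O(\epsilon)$, we have $\phi^*=s$, $\psi^*=s^2$ and $d\hat s/dp=2c/s$. Also $4p=\sqrt{8\beta/c}\;\xi+O(\epsilon)$. Differentiating the last two expansions in $p$ gives (10) and (11). ∎
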